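# Minimax CVaR Reinforcement Learning without Burn-In

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regret minimization for Conditional Value at Risk (CVaR) at level $\tau$ in tabular MDPs with $S$ states, $A$ actions, horizon $H$, time-homogeneous dynamics and returns in $[0,1]$. The best known guarantee over $K$ episodes is $\widetilde O\big(\sqrt{SAK/\tau}+(SAHK^{1/4}+S^2AH)/\tau\big)$, and it requires known reward laws. We give a polynomial-time algorithm with regret $\widetilde O(\sqrt{SAK/\tau})$ for all $S,A,H,K,\tau$. The bound has no additive terms, depends on $H$ only through logarithms, and allows arbitrary unknown reward laws. Together with a lower bound, it determines the minimax regret up to logarithmic factors for every $K$. At $\tau=1$ it removes the additive $S^2A$ term from the risk-neutral bound for time-homogeneous MDPs.

## 1 Introduction

A policy with a high average return may still fail badly in a small fraction of its episodes. CVaR accounts for such failures by averaging only the lowest $\tau$-fraction of outcomes. For a return $X\in[0,1]$ and $\tau\in(0,1]$, it is given by (Rockafellar and Uryasev, 2000)
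$$\operatorname{CVaR}_\tau(X)=\max_{b\in[0,1]}\big\{b-\tau^{-1}\mathbb E[(b-X)^+]\big\}.\tag{1}$$

Wang, Kallus and Sun (2023) proved a regret lower bound of order $\sqrt{SAK/\tau}$ for reinforcement learning (RL) with this objective. Their algorithm, CVaR-UCBVI, matches it in the leading term when returns have a density bounded from below. Chen (2026a) removed the density assumption. Both bounds contain additive terms, and the leading term dominates them only when
$$K\gtrsim \max\{S^2A^2H^4/\tau^2,\ S^3AH^2/\tau\}.$$
The lower bound, in contrast, permits learning from $K\approx SA/\tau$ onward.

We close this gap. Our algorithm, CVaR Dyadic Value Iteration (CVaR-DVI), needs no burn-in period. The table omits logarithmic factors.

| Work | Regret | Conditions |
|---|---|---|
| Wang et al. (2023) | $\tau^{-1}\sqrt{SAK}+\xi/\tau$ | known reward laws |
| Wang et al. (2023) | $\sqrt{SAK/\tau}+\xi/(\tau\sqrt{p_{\min}})$ | known reward laws, return density $\ge p_{\min}$ |
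| Chen (2026a) | $\sqrt{SAK/\tau}+\xi/\tau$ | known reward laws |
| Zhang et al. (2021) | $\sqrt{SAK}+S^2A$ | $\tau=1$ |
| **Theorem 4.2** | $\sqrt{SAK/\tau}$ | none |

Here $\xi=SAHK^{1/4}+S^2AH$.

The main obstacle is the $S^2A$ term, which is present even at $\tau=1$. With time-homogeneous dynamics, the same samples serve every step of the episode. The estimated value function therefore depends on the samples used to average it, and the usual analysis pays a factor $S$ for this dependence. We instead build the value function from small increments and average each increment on samples that played no part in constructing it. A validation test preserves optimism when the data are reused, and a multiplicative simulation lemma gives the correct dependence on $\tau$.

### 1.1 Related Literature

**Regret bounds for CVaR RL.** Bastani et al. (2022) gave the first such bounds. Wang et al. (2025) extended the approach of Wang et al. (2023) to optimized certainty equivalents. We use the augmented MDP of Bäuerle and Ott (2011), with rewards rounded to a grid as in these works. We also use the observation of Chen (2026a, Lemma 3.1) that the estimated shortfall at the selected budget is at most $\tau$. Chen (2026b) showed that $O(\sqrt{SAK/\tau})$ regret with a universal constant is impossible, so some slowly growing factor is necessary.

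**Burn-in in risk-neutral RL.** Zhang et al. (2021) obtained $\widetilde O(\sqrt{SAK}+S^2A)$ using a monotone variance-based bonus, an idea we use in our validation estimate. Zhou et al. (2026) removed even the logarithmic dependence on $H$, at the cost of an additive $S^8A^3$. Zhang et al. (2024) eliminated burn-in for time-*inhomogeneous* MDPs and left the homogeneous case open. From them we take disjoint doubling blocks and a union bound over update histories whose cost is shared among all state-action pairs.

**Variance-reduced value iteration.** Monotone iterates with separately estimated increments appear in Sidford et al. (2018), and Jin et al. (2024) truncate the step size. The preprint arXiv:2612.20059 combines bounded steps with a dyadic decomposition of the iterates, and obtains risk-neutral sample complexity bounds over the full accuracy range. Our estimator uses the same kind of decomposition. We claim no priority for it, or for applying total-variance arguments (Azar et al., 2017) to its increments. Our contribution is an online regret guarantee, for which the data are collected adaptively and reused across many planning calls.

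**Other tools.** Our policy moves backward through stored iterates, as do the certified policies of Bai et al. (2020). Our validation test follows the principle of sparse holdout reuse (Dwork et al., 2015). We count its failures by an argument in the style of Moser and Tardos (2010).

## 2 Problem Setup

The MDP has finite state and action spaces $\mathcal S$ and $\mathcal A$, of sizes $S$ and $A$. An episode starts at a fixed state $s_1$ and lasts $H$ steps. Playing the pair $x=(s,a)$ produces an outcome $z=(r,s')\in[0,1]\times\mathcal S$ drawn from a law $P_x$. These laws are unknown and do not depend on the step. The reward and the next state may be correlated.

Policies may depend on the history of the episode. The return is $R(\pi)=\sum_{h=1}^Hr_h$, and we assume $R(\pi)\in[0,1]$ almost surely for every $\pi$. Let $\operatorname{CVaR}^\star_\tau=\sup_\pi\operatorname{CVaR}_\tau(R(\pi))$. A learner that plays $\pi^1,\dots,\pi^K$ incurs
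$$\operatorname{Regret}_\tau(K)=\sum_{k=1}^K\big(\operatorname{CVaR}^\star_\tau-\operatorname{CVaR}_\tau(R(\pi^k))\big)\le K.$$
This setting contains that of Wang et al. (2023).

**Notation.** We write $[i:j]=\{i,\dots,j\}$. For a failure probability $\delta\in(0,1)$, set
$$d=\lceil\log_2(2HK)\rceil,\qquad T=2^d,\qquad \epsilon=1/T,\qquad N=SAd,\qquad L=4\log(5SAT/\delta).$$
Thus $2HK\le T<4HK$. The symbol $\widetilde O$ hides powers of $\log(SAHK/\delta)$.

## 3 Lower Bounds

We first record the benchmark. It is the construction of Wang et al. (2023), adjusted to cover all $K$ and $\tau$.

**Theorem 3.1.** *Let $S,A\ge2$, $H\ge1+\lceil\log_AS\rceil$, $K\ge1$ and $\tau\in(0,1]$. For every learner there is an MDP on which*
$$\mathbb E[\operatorname{Regret}_\tau(K)]\ge\frac1{128e}\min\big\{K,\sqrt{SAK/\tau}\big\}.$$

*Proof sketch.* A tree embeds $\Omega(SA)$ Bernoulli arms whose failure probabilities are near $\tau/2$. Changing one arm's CVaR by $\gamma$ contributes only $O(\tau\gamma^2)$ relative entropy per pull. See Appendix C. ∎

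## 4 Risk-Sensitive RL without Burn-In

### 4.1 Augmented MDP and Bellman Equations

Let $\mathcal G=\{0,\epsilon,2\epsilon,\dots,1\}$. An augmented state is a triple $y=(h,s,b)\in[1:H+1]\times\mathcal S\times\mathcal G$, where $b$ is the remaining budget. It is *terminal* if $h=H+1$. The outcome $z=(r,s')$ moves a nonterminal $y$ to
$$y\oplus z=\big(h+1,\ s',\ (b-\epsilon\lfloor r/\epsilon\rfloor)^+\big).$$
For a function $f$ of the augmented state, $P_{y,a}f$ and $\operatorname{Var}_{y,a}f$ denote the mean and variance of $f(y\oplus z)$ under $z\sim P_{(s,a)}$. Define
$$V^\star(H+1,s,b)=b,\qquad V^\star(y)=\min_aP_{y,a}V^\star\quad\text{for nonterminal }y.$$
Write $y^b=(1,s_1,b)$, and let $b_{H+1}$ be the final budget of an episode started at $y^b$.

**Lemma 4.1.** *For every policy $\pi$ and every $b\in\mathcal G$, we have $\operatorname{CVaR}_\tau(R(\pi))\ge b-\tau^{-1}\mathbb E_\pi[b_{H+1}]$. Moreover,*
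$$\max_{b\in\mathcal G}\{b-\tau^{-1}V^\star(y^b)\}\ge\operatorname{CVaR}_\tau^\star-\frac1{\tau K}.$$

A lower bound on $V^\star$ therefore gives an optimistic estimate of the optimal CVaR.

### 4.2 CVaR-DVI

The algorithm uses the parameter
$$\eta=\min\Big\{\frac1{54d},\ 6\sqrt{\frac{SAdL}{\tau K}}\Big\}.$$

**Dyadic increments.** The planner builds functions $0=U_0\le U_1\le\cdots$ on the augmented states, with $U_{t+1}-U_t\le\epsilon$. For $t\in[0:T-1]$ and $l\in[0:d]$, let $[t]_l=2^l\lfloor t/2^l\rfloor$ and $\epsilon_l=2^l\epsilon$. Then
$$U_t=\sum_{l=0}^{d-1}\Delta_{t,l},\qquad\text{where }\ \Delta_{t,l}=U_{[t]_l}-U_{[t]_{l+1}}\in[0,\epsilon_l].\tag{2}$$
Let $I(t)$ be the set of positions of the ones in the binary expansion of $t$. If $l\notin I(t)$, then $\Delta_{t,l}=0$. If $l\in I(t)$, then $[t]_l$ is an odd multiple of $2^l$.

**Blocks and batches.** The outcomes observed at each pair $x$ are cut, in order of arrival, into consecutive *blocks* $(x,j)$, $j=0,1,\dots$. Block $(x,j)$ holds $(d+2)n$ outcomes, where $n=2^j$. Only the $N$ blocks with $j<d$ can be completed in $K$ episodes.

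In each block we form disjoint *couples* of outcomes and assign them, by position, to disjoint *batches* $\mathcal C_1,\dots,\mathcal C_T$. If $p$ is an odd multiple of $2^l$, then $\mathcal C_p$ receives $\lfloor n\epsilon_l\rfloor$ couples. Since $n\epsilon_l$ is a power of two, this number is either $n\epsilon_l$ or $0$. Each level $l<d$ uses at most $n/2$ couples, and the *validation batch* $\mathcal C_T$ uses $n$. The block is therefore large enough.

A *configuration* specifies, for each pair, its active block (if any) and a counter $c\ge1$.

**Estimators.** Define the variance-penalized average
$$\Phi_\theta(u,v)=\tfrac12(u+v)-\theta(u-v)^2 .$$
Take a nonterminal $y=(h,s,b)$ and an action $a$. Using the batches, the size parameter $n$ and the counter $c$ of the active block of $(s,a)$, set
$$Q_t(y,a)=\frac1n\sum_{l\in I(t)}\ \sum_{(z,z')\in\mathcal C_{[t]_l}}\Phi_{3\eta}\Big(\frac{\Delta_{t,l}(y\oplus z)}{\epsilon_l},\frac{\Delta_{t,l}(y\oplus z')}{\epsilon_l}\Big),$$
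$$\widetilde Q_t(y,a)=\frac1n\sum_{(z,z')\in\mathcal C_T}\Phi_\eta\big(U_t(y\oplus z),U_t(y\oplus z')\big),\qquad \operatorname{Bon}(s,a)=\frac{5cL}{\eta n}.$$
Both $Q_t$ and $\widetilde Q_t$ estimate $P_{y,a}U_t$. The first drives the updates, and the second is used only for checking. If $(s,a)$ has no active block, set $Q_t(y,a)=\operatorname{Bon}(s,a)=0$ and skip its check. All ties are broken by a fixed rule.

> **Algorithm 1: Plan** (input: a configuration)
>
> Set $U_0=0$. For all $t$, set $U_t(H+1,s,b)=\min\{b,t\epsilon\}$. For $t=0,\dots,T-1$:
>
> 1. Compute $Q_t(y,a)$ and $\widetilde Q_t(y,a)$ for all nonterminal $y$ and all $a$.
> 2. *Check.* If $Q_t(y,a)-\widetilde Q_t(y,a)>3cL/(\eta n)$ for some $y=(h,s,b)$ and $a$, stop and return $\mathsf{alarm}(s,a)$.
> 3. For each nonterminal $y$, let $\rho_t(y)$ minimize $Q_t(y,a)-\operatorname{Bon}(s,a)$ over $a$.
>    - If the minimum is at least $U_t(y)+\epsilon$, then $y$ *rises at $t$*: set $U_{t+1}(y)=U_t(y)+\epsilon$.
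>    - Otherwise $y$ *stalls at $t$*: set $U_{t+1}(y)=U_t(y)$.
>
> Return all $U_t$ and $\rho_t$.

> **Algorithm 2: CVaR-DVI**
>
> For $k=1,\dots,K$:
>
> 1. Activate, in order, the blocks completed in the previous episode. Each replaces its predecessor and starts with $c=1$.
> 2. Call Plan. Whenever it returns $\mathsf{alarm}(x)$, increase the counter of $x$ by one and call it again.
> 3. Choose $\widehat b_k\in\arg\max_{b\in\mathcal G}\{b-\tau^{-1}U_{T-1}(y^b)\}$. Set $y_1=y^{\widehat b_k}$ and $t_0=T-1$.
> 4. For $h=1,\dots,H$, let $t_h$ be the largest $t\le t_{h-1}$ at which $y_h$ stalls. Play $a_h=\rho_{t_h}(y_h)$, observe $z_h$, and set $y_{h+1}=y_h\oplus z_h$.

Since $Q_0=0$, every nonterminal state stalls at $0$, so the pointer $t_h$ always exists. Step 2 terminates because $Q_t,\widetilde Q_t\in[0,1]$ (Lemma B.1). Steps 3 and 4 define a history-dependent policy $\pi^k$ that is fixed before episode $k$ begins.

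### 4.3 The Regret Bound

**Theorem 4.2.** *For all $S,A,H,K\ge1$, $\tau\in(0,1]$ and $\delta\in(0,1)$, with probability at least $1-\delta$, CVaR-DVI satisfies*
$$\operatorname{Regret}_\tau(K)\le700\sqrt{\frac{SAK\,d^3L}{\tau}}=O\Big(\sqrt{\frac{SAK}{\tau}}\ \log^2\frac{2SAHK}{\delta}\Big).$$

*Proof sketch.* Under a fixed configuration, $U_p$ depends only on batches with index below $p$. Every increment is therefore averaged on fresh data.

The realized configurations do depend on the data, but they are described by a word with one letter per activation or alarm. A union bound over words of length at most $3N$ shows that the deviations of all blocks *together* cost $O(NL)$. Each alarm consumes $L$ of this budget, so the word never reaches length $3N$.

A single block may still have a large deviation. The check forces its bonus up until $U_t\le V^\star$ is assured.

Finally, a simulation lemma bounds the true shortfall by $(1+54\eta d)U_{T-1}(y_1)$ plus visit penalties of order $1/(\eta n)$. Since $U_{T-1}(y_1)\le\tau$, the regret is $\widetilde O(\eta K+SA/(\eta\tau))$. The full proof is in Appendices B and D. ∎

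Theorems 3.1 and 4.2 show that the minimax regret is $\widetilde\Theta(\min\{K,\sqrt{SAK/\tau}\})$ whenever $S,A\ge2$ and $H\ge1+\lceil\log_AS\rceil$. (Take $\delta=1/(2K)$ for the bound in expectation.) In particular, $\widetilde O(SA/(\tau\alpha^2))$ episodes give average suboptimality $\alpha$, for every $\alpha\in(0,1]$.

At $\tau=1$ the bound is $\widetilde O(\sqrt{SAK})$. To our knowledge, this is new for risk-neutral time-homogeneous MDPs as well.

**Remark on logarithms.** The leading term of Chen (2026a) has one logarithmic factor, while ours has two. His bound is thus smaller by a logarithm once its additive terms are negligible. The bound of Zhou et al. (2026) remains better at $\tau=1$ when $H$ is extremely large, because it contains no $\log H$.

## 5 Computational Efficiency

The grid is part of the algorithm, so Theorem 4.2 already includes the discretization error and needs no optimization oracle. One iteration of Plan makes a constant number of passes over the stored outcomes and the state-action pairs for each $(h,b)$. A call therefore costs $O(HT^2(HK+SA))$ arithmetic operations.

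The output can be reused until the configuration changes. On the event of Theorem 4.2 there are at most $3N$ configurations (Lemma D.2). The total cost is then $\widetilde O\big(SAH^3K^2(HK+SA)\big)$. We have not tried to optimize this polynomial.

## 6 Concluding Remarks

We have determined the minimax CVaR regret of tabular RL up to logarithmic factors, for every number of episodes and every risk level. The exact slowly growing factor remains unknown. We also do not know whether the same guarantee is possible with no dependence on $H$ at all. Finally, our policies keep a pointer in addition to the budget, even at $\tau=1$. It would be interesting to attain the same rate with policies that are Markov in the augmented state.

## References

- Azar, M. G., Osband, I., and Munos, R. (2017). Minimax regret bounds for reinforcement learning. *ICML*.
- Bai, Y., Jin, C., and Yu, T. (2020). Near-optimal reinforcement learning with self-play. *NeurIPS*.
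- Bastani, O., Ma, Y. J., Shen, E., and Xu, W. (2022). Regret bounds for risk-sensitive reinforcement learning. *NeurIPS*.
- Bäuerle, N. and Ott, J. (2011). Markov decision processes with average-value-at-risk criteria. *Math. Methods Oper. Res.* 74.
- Chen, Y. (2026a). Continuity-free near-minimax leading-order regret for CVaR-UCBVI. arXiv:2608.28960.
- Chen, Y. (2026b). Horizon-free tabular reinforcement learning is harder than contextual bandits. arXiv:2612.21737.
- Dwork, C., Feldman, V., Hardt, M., Pitassi, T., Reingold, O., and Roth, A. (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Jin, Y., Karmarkar, I., Sidford, A., and Wang, J. (2024). Truncated variance reduced value iteration. arXiv:2405.12952.
- Lattimore, T. and Szepesvári, C. (2020). *Bandit Algorithms*. Cambridge University Press.
- Moser, R. and Tardos, G. (2010). A constructive proof of the general Lovász local lemma. *J. ACM* 57.
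- *Optimal model-free sample complexity for time-homogeneous MDPs* (2026). arXiv:2612.20059.
- Rockafellar, R. T. and Uryasev, S. (2000). Optimization of conditional value-at-risk. *J. Risk* 2.
- Sidford, A., Wang, M., Wu, X., Yang, L. F., and Ye, Y. (2018). Near-optimal time and sample complexities for solving Markov decision processes with a generative model. *NeurIPS*.
- Wang, K., Kallus, N., and Sun, W. (2023). Near-minimax-optimal risk-sensitive reinforcement learning with CVaR. arXiv:2302.03201.
- Wang, K., Liang, D., Kallus, N., and Sun, W. (2025). A reductions approach to risk-sensitive reinforcement learning with optimized certainty equivalents. arXiv:2403.06323.
- Zhang, Z., Ji, X., and Du, S. S. (2021). Is reinforcement learning more difficult than bandits? A near-optimal algorithm escaping the curse of horizon. *COLT*.
- Zhang, Z., Chen, Y., Lee, J. D., and Du, S. S. (2024). Settling the sample complexity of online reinforcement learning. arXiv:2307.13586.
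- Zhou, R., Zhang, Z., Fazel, M., and Du, S. S. (2026). Asymptotically optimal regret for reinforcement learning without horizon dependence. arXiv:2607.19854.

# Appendices

## A Notations

| Symbol | Meaning |
|---|---|
| $\beta=(x,j)$ | one of the $N$ blocks with $j<d$, with size parameter $n=2^j\le T$ |
| $D_t(y,a)$ | the drift $P_{y,a}U_t-U_t(y)$, which lies in $[-1,1]$ |
| $\Sigma_t(y,a)$ | the multiscale variance $\sum_{l=0}^{d-1}\operatorname{Var}_{y,a}(\Delta_{t,l})/\epsilon_l$ |
| $w_\beta(\omega)$ | the deviation level of block $\beta$ along the word $\omega$ (Appendix B.2) |
| $\kappa(x)$ | the visit penalty (Appendix D.2) |
| $\mathbb E_k$ | expectation given the first $k-1$ episodes |

We drop the arguments $(y,a)$ when they are clear.

## B Concentration Lemmas

### B.1 A single couple

**Lemma B.1.** *Let $\theta\in(0,1/4]$. On $[0,1]^2$, the function $\Phi_\theta$ is nondecreasing in each argument and lies between its two arguments. Let $u,v\in[0,1]$ be i.i.d. with mean $\mu$ and variance $\sigma^2$, and let $Y=\Phi_\theta(u,v)$. Then*
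$$\mathbb E\exp\Big(\frac\theta2(Y-\mu+\theta\sigma^2)\Big)\le1,\qquad\mathbb E\exp\Big(\frac\theta2(\mu-3\theta\sigma^2-Y)\Big)\le1.$$

*Proof.* The partial derivatives $\frac12\mp2\theta(u-v)$ are nonnegative, and $\Phi_\theta(u,u)=u$. This proves the first claim.

It follows that $Y\in[0,1]$ and $(Y-\mu)^2\le(u-\mu)^2+(v-\mu)^2$, so $\operatorname{Var}Y\le2\sigma^2$. The inequality $e^q\le1+q+q^2$ for $|q|\le1$ gives
$$\mathbb E\exp\big(\pm\tfrac\theta2(Y-\mathbb EY)\big)\le\exp(\theta^2\sigma^2/2).$$
Substitute $\mathbb EY=\mu-2\theta\sigma^2$. ∎

The lemma applies with $\theta=\eta$ and $\theta=3\eta$, since $\eta\le1/54$.

### B.2 A deviation budget shared by all blocks

Draw in advance, independently for each pair $x$, an infinite i.i.d. sequence from $P_x$. The $i$-th visit to $x$ reads the $i$-th entry. This leaves the law of the interaction unchanged, and it defines every block whether or not the block is ever observed.

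**Words.** Consider words in the $2SA$ letters $\mathsf{next}(x)$ and $\mathsf{alarm}(x)$, with at most $d$ copies of each $\mathsf{next}(x)$. A word determines a configuration as follows. Initially no block is active. The letter $\mathsf{next}(x)$ activates the next block of $x$ with $c=1$, and $\mathsf{alarm}(x)$ increases the counter of $x$ by one. The *transcript* is the word that lists the activations and alarms of Algorithm 2 in order.

**Scores.** Given a configuration, run Plan with the check switched off. This defines $U_t,Q_t,\widetilde Q_t$ for all $t$, and it agrees with the actual run up to its alarm, if there is one.

Let $\beta$ be the active block of $(s,a)$. For $t\in[0:T-1]$ and a nonterminal $y=(h,s,b)$, put
$$\mu'=\sum_{l<d:\ n\epsilon_l\ge1}P_{y,a}\Delta_{t,l},\qquad\Sigma'=\sum_{l<d:\ n\epsilon_l\ge1}\frac{\operatorname{Var}_{y,a}\Delta_{t,l}}{\epsilon_l}.$$
The *scores* of $\beta$ are the following numbers, over all such $t$ and $y$:
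$$\frac{3\eta n}2\big(Q_t-\mu'+3\eta\Sigma'\big),\qquad\frac{3\eta n}2\big(\mu'-9\eta\Sigma'-Q_t\big),\qquad\frac{\eta n}2\big(PU_t-3\eta\operatorname{Var}U_t-\widetilde Q_t\big).\tag{3}$$

For a word $\omega$, let $w_\beta(\omega)$ be the maximum of $L$ and all scores of $\beta$ under the configurations of the prefixes of $\omega$, including $\omega$ itself. A prefix under which $\beta$ is inactive contributes no score. Extending $\omega$ cannot decrease $w_\beta(\omega)$.

**Lemma B.2.** *With probability at least $1-\delta/3$, every word $\omega$ of length at most $3N$ satisfies $\sum_\beta w_\beta(\omega)\le2NL$.*

*Proof.* Fix $\omega$. For each block $\beta$, fix a choice $X_\beta$ that is either $0$ or one particular score of $\beta$. A score is specified by a prefix, an index $t$, a state $y$ and one of the three forms in (3). Different blocks may use different prefixes. We claim that
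$$\mathbb E\exp\Big(\sum_\beta X_\beta\Big)\le1.\tag{4}$$

Under any fixed configuration, $U_{t+1}$ is computed from $U_0,\dots,U_t$ and from batches with index at most $t$. By induction, $U_p$ depends only on batches with index below $p$.

Reveal the couples of all blocks one at a time, in nondecreasing order of batch index. For $l\in I(t)$, the function $\Delta_{t,l}/\epsilon_l$ is determined before any couple with batch index $[t]_l$ is revealed. For $t\le T-1$, the function $U_t$ is determined before any validation couple is revealed. The same order works for every fixed configuration.

Each score is a sum, over distinct couples of its own block, of exponents from Lemma B.1 for these functions. To see this for the first two forms, note that a nonempty batch at level $l$ has $n\epsilon_l$ couples. The means $\mu$ of these couples add up to $nP\Delta_{t,l}$, and their variances $\sigma^2$ add up to $n\operatorname{Var}(\Delta_{t,l})/\epsilon_l$. For the third form, each of the $n$ validation couples has mean $PU_t$ and variance $\operatorname{Var}U_t$.

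Only one score is chosen per block, so each couple contributes at most one factor to $\exp(\sum_\beta X_\beta)$. Each factor has conditional mean at most $1$ given the earlier couples. This proves (4).

There are at most $(3SA)^{3N}$ words. For each word, a block has at most $1+3(3N+1)TH(T+1)\le25NHT^2$ choices. By Markov's inequality and a union bound, the probability that $\sum_\beta X_\beta>NL$ for some word and some choices is at most
$$\big(675\,(SA)^3NHT^2e^{-L}\big)^N\le\delta/3.$$
Here we used $d\le T/2$, $H\le T/2$ and $e^L\ge625(SAT)^4/\delta$.

Outside this event, take the largest choice $X_\beta\ge0$ for each block. Then $w_\beta(\omega)\le L+X_\beta$, and summing over $\beta$ finishes the proof. ∎

**Lemma B.3.** *With probability at least $1-\delta/3$, for every block of every pair $(s,a)$ and every nonterminal $y=(h,s,b)$,*
$$\frac1n\sum_{(z,z')\in\mathcal C_T}\Phi_\eta\big(V^\star(y\oplus z),V^\star(y\oplus z')\big)\le P_{y,a}V^\star+\frac{2L}{\eta n}.$$

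*Proof.* The function $V^\star$ is deterministic and takes values in $[0,1]$. By the first exponential bound of Lemma B.1, each inequality fails with probability at most $e^{-L}$. There are $NH(T+1)\le e^L\delta/3$ inequalities. ∎

## C Proofs for Lower Bounds

*Proof of Theorem 3.1.* Arrange $S-1$ states in an $A$-ary tree rooted at $s_1$ and filled in breadth-first order. Its edges are deterministic and pay zero. The remaining state is absorbing and pays zero. Every other state-action pair of the tree is an *arm*, which pays a Bernoulli reward and leads to the absorbing state. There are
$$M=(S-1)(A-1)+1\ge\max\{2,SA/4\}$$
arms, and each episode pulls exactly one.

By (1), a Bernoulli return that equals $0$ with probability $p\le\tau$ has CVaR $1-p/\tau$. This is linear in $p$. Hence, when all failure probabilities are at most $\tau$, the expected regret is the sum of the arms' CVaR gaps weighted by their expected numbers of pulls. This also holds for randomized policies.

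Let $\gamma=\frac18\min\{1,\sqrt{SA/(\tau K)}\}$. In the first instance, arm $1$ fails with probability $\tau(1-\gamma)/2$ and every other arm fails with probability $\tau/2$. Some arm $i\ne1$ is pulled at most $K/(M-1)\le8K/(SA)$ times in expectation. The second instance changes only the failure probability of arm $i$, to $p'=\tau(1-2\gamma)/2\in[\tau/4,1/2]$.

The relative entropy of one pull of arm $i$ is at most $(\tau\gamma)^2/(p'(1-p'))\le8\tau\gamma^2$. By the chain rule, the laws $\mathbb P,\mathbb P'$ of the two interactions satisfy
$$\mathrm{KL}(\mathbb P\|\mathbb P')\le64\tau\gamma^2K/(SA)\le1.$$

Let $E$ be the event that arm $1$ is pulled at most $K/2$ times. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2) states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P\|\mathbb P')}$. Every arm other than $1$ has gap $\gamma/2$ in the first instance, and arm $1$ has gap $\gamma/2$ in the second. The two expected regrets therefore sum to at least $\frac{K\gamma}4\cdot\frac1{2e}$, so one of them is at least $K\gamma/(16e)$. ∎

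## D Proofs for CVaR-DVI

*Proof of Lemma 4.1.* Let $\bar R$ be the sum of the rounded rewards. Then $R-H\epsilon\le\bar R\le R$, and $b_{H+1}=(b-\bar R)^+\ge(b-R)^+$. The first claim follows from (1).

Under any policy $\pi$, the process $V^\star(y_h)$ is a submartingale. Given $b'\in[0,1]$, round it down to $b\in\mathcal G$. Then
$$V^\star(y^b)\le\mathbb E_\pi[b_{H+1}]\le\mathbb E_\pi[(b'-R)^+]+H\epsilon.$$
The total loss in the objective is at most $\epsilon+H\epsilon/\tau\le1/(\tau K)$. Take the supremum over $\pi$ and $b'$. ∎

### D.1 The good event

Let $\mathcal E$ be the intersection of the events in Lemmas B.2 and B.3. It has probability at least $1-2\delta/3$.

**Lemma D.1 (Estimation error).** *Consider the configuration of a prefix of a word $\omega$. Let $\beta$ be the active block of $(s,a)$, and let $w=w_\beta(\omega)$. For all $t\in[0:T-1]$ and all nonterminal $y=(h,s,b)$,*
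$$PU_t-9\eta\Sigma_t-\frac w{\eta n}\ \le\ Q_t\ \le\ PU_t-3\eta\Sigma_t+\frac w{\eta n},\tag{5}$$
$$Q_t-\widetilde Q_t\le\frac{3w}{\eta n}.\tag{6}$$

*Proof.* The levels omitted from $\mu'$ and $\Sigma'$ have $\epsilon_l\le1/(2n)$, so their ranges sum to at most $1/n$. Also, $\operatorname{Var}\Delta_{t,l}\le\epsilon_lP\Delta_{t,l}$. Hence
$$0\le\Sigma_t-\Sigma'\le PU_t-\mu'\le1/n.$$

The first score gives $Q_t\le\mu'-3\eta\Sigma'+\frac{2w}{3\eta n}$. Since $3\eta\le1$, we have $\mu'-3\eta\Sigma'\le PU_t-3\eta\Sigma_t$. This proves the upper bound in (5).

The second score gives $Q_t\ge PU_t-\frac1n-9\eta\Sigma_t-\frac{2w}{3\eta n}$. Since $\frac1n\le\frac w{3\eta n}$, this proves the lower bound.

By (2) and Cauchy–Schwarz, $\operatorname{Var}U_t\le\big(\sum_{l<d}\epsilon_l\big)\Sigma_t\le\Sigma_t$. The third score therefore gives $\widetilde Q_t\ge PU_t-3\eta\Sigma_t-\frac{2w}{\eta n}$. Subtracting this from the upper bound in (5) yields (6). ∎

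**Lemma D.2 (Few alarms).** *For every prefix $\omega$ of the transcript, the counter of each active block $\beta$ satisfies $cL\le2w_\beta(\omega)$. On $\mathcal E$, the full transcript $\bar\omega$ has length less than $3N$, and $\sum_\beta w_\beta(\bar\omega)\le2NL$.*

*Proof.* Suppose block $\beta$ receives $m$ alarms within $\omega$. If $m\ge1$, the last one was raised with counter $m$, so (6) implies $mL<w_\beta(\omega)$. This inequality also holds when $m=0$. Since $c=m+1$ and $L\le w_\beta(\omega)$, the first claim follows.

Now assume $\mathcal E$, and suppose the transcript has a prefix $\omega$ of length $3N$. By Lemma B.2, this prefix contains fewer than $\sum_\beta w_\beta(\omega)/L\le2N$ alarms. It contains at most $N$ activations. Its length is therefore less than $3N$, a contradiction. So $\bar\omega$ has length less than $3N$, and Lemma B.2 applies to it. ∎

### D.2 Key lemmas

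Fix an episode $k$. Let $\omega_k$ be the transcript when planning for this episode ends, and let $U_t,\rho_t$ be the output of the final call, which raised no alarm. For a pair $x$ with active block $\beta$, define
$$\kappa(x)=\min\Big\{1,\frac{12\,w_\beta(\omega_k)}{\eta n}\Big\}.$$
Set $\kappa(x)=1$ if $x$ has no active block. All these quantities are determined by the first $k-1$ episodes and the true model.

**Lemma D.3 (Optimism).** *On $\mathcal E$, we have $U_t\le V^\star$ for all $t$.*

*Proof.* We use induction on $t$. The claim is clear for $t=0$ and at terminal states, and it is preserved at states that stall.

Suppose $y=(h,s,b)$ rises at $t$. Then every action at $s$ has an active block. For each action $a$,
$$U_{t+1}(y)\le Q_t(y,a)-\frac{5cL}{\eta n}\le\widetilde Q_t(y,a)-\frac{2L}{\eta n}\le P_{y,a}V^\star.$$
The second inequality holds because the check passed. The third uses $U_t\le V^\star$, the monotonicity of $\Phi_\eta$, and Lemma B.3. Minimize over $a$. ∎

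**Lemma D.4 (Drift).** *Let $y=(h,s,b)$ be nonterminal and $t\in[0:T-1]$.*

1. *For every action $a$, $D_t(y,a)\ge-\kappa(s,a)$.*
2. *If $y$ stalls at $t$ and $a=\rho_t(y)$, then $D_t(y,a)\le9\eta\Sigma_t(y,a)+\kappa(s,a)$.*

*Proof.* Both claims are trivial if $\kappa(s,a)=1$. Assume instead that $\kappa(s,a)=12w/(\eta n)$, where $w=w_\beta(\omega_k)$.

The first claim is clear if $U_t(y)=0$. Otherwise let $t'<t$ be the last time before $t$ at which $y$ rises. By (5) and the monotonicity of the iterates,
$$U_t(y)=U_{t'+1}(y)\le Q_{t'}(y,a)\le PU_{t'}+\frac w{\eta n}\le PU_t+\frac w{\eta n}.$$

For the second claim, stalling means $Q_t(y,a)<U_t(y)+\epsilon+\operatorname{Bon}(s,a)$. We have $\epsilon\le1/n\le w/(\eta n)$, and Lemma D.2 gives $\operatorname{Bon}(s,a)\le10w/(\eta n)$. Combine these with the lower bound in (5). ∎

**Lemma D.5 (Simulation lemma).** *Let $\zeta_k=\min\{1,\sum_{h=1}^H\kappa(s_h,a_h)\}$, evaluated along episode $k$. Then*
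$$\mathbb E_k[b_{H+1}]\le(1+54\eta d)\,U_{T-1}(y_1)+\frac2K+7\,\mathbb E_k[\zeta_k].$$

*Proof.* Write $\kappa_h=\kappa(s_h,a_h)$. Let $\nu$ be the first $h$ with $\kappa_1+\dots+\kappa_h\ge1$, or $\nu=H$ if there is none. Since $\kappa\le1$,
$$\sum_{h\le\nu}\kappa_h\le2\zeta_k,\qquad\mathbf 1\{\nu<H\}\le\zeta_k.$$

The event $\{h\le\nu\}$ and the triple $(y_h,t_h,a_h)$ are determined before $z_h$ is drawn. Inside $\mathbb E_k\sum_{h\le\nu}$, we may therefore exchange $P_{y_h,a_h}f$ with $f(y_{h+1})$ whenever $f$ is determined by $t_h$. We do so in each step below.

Define
$$\psi(y,t)=U_t(y)+1-t\epsilon\ge0,\qquad\Psi=\psi(y_{\nu+1},t_\nu).$$
If $\nu=H$, then $\Psi=\min\{b_{H+1},t_H\epsilon\}+1-t_H\epsilon\ge b_{H+1}$. In all cases, therefore,
$$b_{H+1}\le\Psi+\zeta_k.\tag{7}$$

**Step 1: moving the pointer costs at most $\epsilon$.** The state $y_h$ rises at every index strictly between $t_h$ and $t_{h-1}$. Hence
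$$U_{t_{h-1}}(y_h)-U_{t_h}(y_h)\ge(t_{h-1}-t_h-1)\epsilon,$$
which means $\psi(y_h,t_h)\le\psi(y_h,t_{h-1})+\epsilon$. Also, $\psi(y_1,t_0)=U_{T-1}(y_1)+\epsilon$. Telescoping gives
$$\mathbb E_k\Psi\le U_{T-1}(y_1)+(H+1)\epsilon+\mathbb E_k\sum_{h\le\nu}D_{t_h}(y_h,a_h).$$
By Lemma D.4(2) and $(H+1)\epsilon\le1/K$,
$$\mathbb E_k\Psi\le U_{T-1}(y_1)+\frac1K+2\,\mathbb E_k\zeta_k+9\eta\,\mathbb E_k\sum_{h\le\nu}\Sigma_{t_h}(y_h,a_h).\tag{8}$$

**Step 2: total drift at each scale.** Fix $l\in[0:d]$ and let $p_h=[t_h]_l$. This sequence is nonincreasing, with $p_1\le T-2^l$ and $p_\nu\ge t_\nu-2^l$. Thus
$$(p_1-p_\nu)\epsilon\le1-t_\nu\epsilon.\tag{9}$$
Each iteration raises $U$ by at most $\epsilon$, so
$$\begin{aligned}\sum_{h\le\nu}\big(U_{p_h}(y_{h+1})-U_{p_h}(y_h)\big)&=U_{p_\nu}(y_{\nu+1})-U_{p_1}(y_1)+\sum_{h=2}^\nu\big(U_{p_{h-1}}(y_h)-U_{p_h}(y_h)\big)\\&\le U_{t_\nu}(y_{\nu+1})+(p_1-p_\nu)\epsilon\ \le\ \Psi.\end{aligned}$$
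Consequently,
$$\mathbb E_k\sum_{h\le\nu}D_{[t_h]_l}(y_h,a_h)\le\mathbb E_k\Psi\qquad\text{for every }l\in[0:d].\tag{10}$$

**Step 3: total variance at each scale.** Fix $l\in[0:d-1]$. For $f=\Delta_{t,l}$ and any $(y,a)$,
$$\operatorname{Var}f=\big(P(f^2)-f(y)^2\big)+\big(f(y)-Pf\big)\big(f(y)+Pf\big).$$
Lemma D.4(1) gives
$$f(y)-Pf=D_{[t]_{l+1}}-D_{[t]_l}\le D_{[t]_{l+1}}+\kappa,$$
and it also shows that the right side is nonnegative. Since $0\le f(y)+Pf\le2\epsilon_l$,
$$\frac{\operatorname{Var}f}{\epsilon_l}\le\frac{P(f^2)-f(y)^2}{\epsilon_l}+2D_{[t]_{l+1}}+2\kappa.\tag{11}$$

Let $f_h=\Delta_{t_h,l}$. This function depends on $t_h$ only through $p_h=[t_h]_l$, so it changes at most $(p_1-p_\nu)/2^l$ times. We have $0\le f_h^2/\epsilon_l\le f_h\le\epsilon_l$ and $f_h\le U_{t_h}$. Telescoping as in Step 2 and using (9),
$$\sum_{h\le\nu}\frac{f_h(y_{h+1})^2-f_h(y_h)^2}{\epsilon_l}\le f_\nu(y_{\nu+1})+\epsilon_l\,\frac{p_1-p_\nu}{2^l}\le\Psi.$$

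Now sum (11) along the trajectory, apply (10) at level $l+1$, and sum over the $d$ levels. The result is
$$\mathbb E_k\sum_{h\le\nu}\Sigma_{t_h}(y_h,a_h)\le d\,\big(3\,\mathbb E_k\Psi+4\,\mathbb E_k\zeta_k\big).\tag{12}$$

**Step 4: solving for $\mathbb E_k\Psi$.** Insert (12) into (8). Since $36\eta d\le1$,
$$(1-27\eta d)\,\mathbb E_k\Psi\le U_{T-1}(y_1)+\frac1K+3\,\mathbb E_k\zeta_k.$$
Since $27\eta d\le1/2$, we have $(1-27\eta d)^{-1}\le1+54\eta d\le2$. Together with (7), this proves the lemma. ∎

### D.3 Proof of Theorem 4.2

If $6\sqrt{SAdL/(\tau K)}>1/(54d)$, then $K\le324\sqrt{SAKd^3L/\tau}$ and the claim is trivial. We may therefore assume $\eta=6\sqrt{SAdL/(\tau K)}$.

**Regret of one episode.** Work on $\mathcal E$, and let $\widehat u_k=U_{T-1}(y^{\widehat b_k})$ in episode $k$. By Lemma D.3 and the choice of $\widehat b_k$,
$$\widehat b_k-\widehat u_k/\tau\ge\max_{b\in\mathcal G}\{b-V^\star(y^b)/\tau\}.$$
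The right side is nonnegative because $V^\star(y^0)=0$. Hence $\widehat u_k\le\tau$, as in Chen (2026a). Lemmas 4.1 and D.5 now give
$$\begin{aligned}\operatorname{CVaR}^\star_\tau-\operatorname{CVaR}_\tau(R(\pi^k))&\le\frac1\tau\Big(\frac1K+\mathbb E_k[b_{H+1}]-\widehat u_k\Big)\\&\le54\eta d+\frac1\tau\Big(\frac3K+7\,\mathbb E_k\zeta_k\Big).\end{aligned}\tag{13}$$

**Sum of the realized penalties.** At most $N$ episodes complete a block, and each of them has $\zeta_k\le1$.

In every other episode, all outcomes observed at a pair fall in the block that follows its active block. Over these episodes, a pair is visited at most $d+2$ times while it has no active block. It is visited at most $2(d+2)n$ times while a given block with parameter $n$ is active. By Lemma D.2 and $d+2\le3d$, on $\mathcal E$ we have
$$\sum_{k=1}^K\zeta_k\le N+SA(d+2)+\frac{24(d+2)}\eta\sum_\beta w_\beta(\bar\omega)\le4N+\frac{144\,dNL}\eta.\tag{14}$$

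**Sum of the expected penalties.** Since $e^{-u}\le1-u/2$ on $[0,1]$, we have $\mathbb E_k\exp(\frac12\mathbb E_k\zeta_k-\zeta_k)\le1$. Apply Markov's inequality to the product of these factors. With probability at least $1-\delta/3$,
$$\sum_{k=1}^K\mathbb E_k\zeta_k\le2\sum_{k=1}^K\zeta_k+2L.\tag{15}$$

**Conclusion.** With probability at least $1-\delta$, both $\mathcal E$ and (15) hold. Summing (13) over $k$ and using (14) and (15),
$$\operatorname{Regret}_\tau(K)\le54\eta dK+\frac1\tau\Big(3+56N+14L+\frac{2016\,dNL}\eta\Big).$$
Since $1/\eta\ge54$, we have $3+56N+14L\le73NL\le2dNL/\eta$. Substituting $N=SAd$ and the value of $\eta$,
$$\operatorname{Regret}_\tau(K)\le54\eta dK+\frac{2018\,SAd^2L}{\eta\tau}=\Big(324+\frac{2018}6\Big)\sqrt{\frac{SAKd^3L}\tau}\le700\sqrt{\frac{SAKd^3L}\tau}.\qquad∎$$
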